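\documentclass[10pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.4in, right=1.4in, top=1.4in, bottom=1.4in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\vspace{-3em}Short proofs of two volume bounds for random polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give elementary proofs, with explicit constants, of two theorems of Chakraborti, Tkocz and Vritsiou on the convex hull of $N$ independent samples from a measure whose support is a convex body in $\R^n$. For a log-concave measure with isotropic constant $L$, the hull is expected to fill at most a fraction $Ne^{-n/(1600L^2)}$ of the body. For a symmetric $\kappa$-concave measure with $\kappa>0$, it is expected to fill at least a fraction $1-1/\omega$ when $\omega\geq 60$ and $N\geq (n\omega^2)^{1/\kappa}$. The first proof replaces the Cram\'er transform, centroid bodies and Paouris' volume estimate by an average of independent copies. The second needs no facet counting.
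\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure concentrated on a convex body $K$ in $\R^n$. Draw independent points $X_1,X_2,\ldots$ from $\mu$ and put
\[
K_N=\conv\{X_1,\ldots,X_N\}.
\]
The question is how large $N$ has to be, in high dimensions, before the expected volume $\E|K_N|$ becomes comparable to $|K|$. For the uniform measure on the cube, Dyer, F\"uredi and McDiarmid \cite{DFM} found a sharp transition at an exponential value of $N$. For the Euclidean ball, Pivovarov \cite{Piv} located it at $\log N\sim\frac12 n\log n$, and \cite{BCGTT} extends this to beta distributions.

Chakraborti, Tkocz and Vritsiou \cite{CTV} proved two bounds for whole classes of measures. If $\mu$ is symmetric and log-concave with isotropic constant $L_\mu$, then $e^{cn/L_\mu^2}$ points are too few. If $\mu$ is symmetric and $\kappa$-concave with $\kappa>0$ and has support $K$, then $(Cn)^{1/\kappa}$ points fill most of $K$.

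Their first bound is the deeper one. Its proof passes from floating bodies to level sets of the Cram\'er transform, then to $L_p$-centroid bodies by results of Lata\l a and Wojtaszczyk \cite{LW}, and ends with Paouris' estimate for the volume of centroid bodies \cite{Pao}. Brazitikos, Giannopoulos and Pafis \cite{BGP} dropped the symmetry and treated the expected measure of $K_N$ by the same chain of results, and so do the later arguments known to us (see e.g.\ \cite[Lemma 5.2]{Paf}). The solution of the slicing problem by Klartag and Lehec \cite{KL}, which now has a short proof \cite{KM}, removes $L_\mu$ from the exponent but is applied on top of this chain.

The proof of their second bound has two steps: a lower bound on the measure of caps, obtained from one-dimensional marginals, and a lemma from \cite{DFM} which counts the possible facets of $K_N$. Alternatives to these steps can be found in \cite[Section 7]{Paf} and \cite{HLO}, respectively.

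In this note we reprove both bounds in a few lines each. Beyond the basic description of log-concave measures, the first proof uses one outside fact, that convolution preserves log-concavity. The second uses only the definition of $\kappa$-concavity and the monotonicity of mixed volumes.

The closest precedent for our first argument is the work of Campos, van Hintum, Morris and Tiba \cite{CHMT} on Hadwiger's covering problem, which builds on \cite{HSTV}. They average about $L_\mu^2$ independent points, use the second moment to show that the density of the average has a high peak, and take a root. We borrow this device. What we add is that it applies to half-space depth, through Lemmas \ref{lm:depth} and \ref{lm:int} below.

\section{Results}

A Borel probability measure $\mu$ on $\R^n$ is \emph{$\kappa$-concave}, where $\kappa\in(0,\frac1n]$, if
\begin{equation}\label{eq:kappa}
\mu\big((1-\lambda)A+\lambda B\big)^\kappa\geq(1-\lambda)\mu(A)^\kappa+\lambda\mu(B)^\kappa
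\end{equation}
for all $\lambda\in(0,1)$ and all compact sets $A,B$ of positive measure. The limiting case $\kappa=0$ defines \emph{log-concave} measures. By Borell's theorem \cite{Bor}, a log-concave measure which is not concentrated on a hyperplane has a log-concave density $f$. Its \emph{isotropic constant} is the affine invariant
\[
L_\mu=\|f\|_\infty^{1/n}\,(\det\Cov(\mu))^{1/(2n)}.
\]
A suitable affine image of $\mu$ is \emph{isotropic}, that is, has mean zero and identity covariance, and then $\|f\|_\infty=L_\mu^n$. We call $\mu$ \emph{symmetric} if it is invariant under $x\mapsto-x$. We write $|\cdot|$ for volume and $\|\cdot\|$ for the Euclidean norm.

The first result contains Theorem 1 of \cite{CTV}. It does not assume symmetry.

\begin{theorem}\label{thm:few}
Let $\mu$ be a probability measure on $\R^n$ with a log-concave density, and let $K$ be a convex body with $\mu(K)=1$. Then for all $N\geq1$,
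\[
\frac{\E|K_N|}{|K|}\leq N\exp\left(-\frac{n}{1600L_\mu^2}\right).
\]
In particular, with $c=1/3200$, if $N\leq e^{cn/L_\mu^2}$, then $\E|K_N|/|K|\leq e^{-cn/L_\mu^2}$.
\end{theorem}

The second result contains Theorem 2 of \cite{CTV}. Here $K$ has to be exactly the support of $\mu$.

\begin{theorem}\label{thm:many}
Let $\kappa\in(0,\frac1n]$ and let $\mu$ be a symmetric $\kappa$-concave probability measure on $\R^n$ whose support is a convex body $K$. If $\omega\geq1$ and $N\geq(12n\omega)^{1/\kappa}\log(2\omega)$, then
\[
\frac{\E|K_N|}{|K|}\geq1-\frac1\omega.
\]
In particular, this holds if $\omega\geq60$ and $N\geq(n\omega^2)^{1/\kappa}=e^{\frac1\kappa(\log n+2\log\omega)}$.
\end{theorem}

\section{Floating bodies}

The \emph{half-space depth} of a point $x$ with respect to a random vector $X$ is
\[
q_X(x)=\inf\{\p{X\in H}:\ H\text{ is a closed half-space containing }x\}.
\]
The sets $\{q_X\geq\delta\}$ are the \emph{floating bodies} of $X$. They are convex, so $q_X$ is Lebesgue measurable. We need two immediate properties of depth. The first is standard in the study of random polytopes \cite{BL,DFM}, and the second is the supermultiplicativity familiar from Cram\'er's theorem.

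\begin{lemma}\label{lm:depth}
Let $X,X_1,X_2,\ldots$ be i.i.d.\ random vectors in $\R^n$ and let $S_k=(X_1+\dots+X_k)/k$. For all $x\in\R^n$ and integers $N,k\geq1$,
\[
\p{x\in K_N}\leq Nq_X(x)\qquad\text{and}\qquad q_X(x)^k\leq q_{S_k}(x).
\]
\end{lemma}

\begin{proof}
Let $H$ be a closed half-space containing $x$. If $x\in K_N$, then one of $X_1,\ldots,X_N$ lies in $H$, so $\p{x\in K_N}\leq N\p{X\in H}$. If $X_1,\ldots,X_k$ all lie in $H$, then so does $S_k$, so $\p{X\in H}^k\leq\p{S_k\in H}$. Take the infimum over $H$.
\end{proof}

For Theorem \ref{thm:few} we shall not estimate individual floating bodies. We bound the integral of the depth, and we do so for $S_k$ in place of $X$.

\section{Auxiliary results}

\subsection{Log-concave densities}

Pr\'ekopa's theorem \cite{Pre} says that the convolution of two log-concave densities on $\R^n$ is log-concave. We also use the standard fact that a small second moment forces a high peak.

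\begin{lemma}\label{lm:peak}
If a random vector $Y$ in $\R^n$ has density $g$ and $\E\|Y\|^2=n\sigma^2$, then $\|g\|_\infty\geq(2\pi e\sigma^2)^{-n/2}$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $e^{-n/2}\leq\E e^{-\|Y\|^2/(2\sigma^2)}\leq\|g\|_\infty(2\pi\sigma^2)^{n/2}$.
\end{proof}

\subsection{The integral of the depth}

A high peak, in turn, makes the integral of the depth small.

\begin{lemma}\label{lm:int}
If a random vector $Y$ in $\R^n$ has a log-concave density $g$, then
\[
\int_{\R^n}q_Y\leq\left(\int_{\R^n}\sqrt g\right)^2\leq\frac{4^n}{\|g\|_\infty}.
\]
\end{lemma}

\begin{proof}
Fix $x$. The set $\{g>g(x)\}$ is convex and does not contain $x$. Hence there is a closed half-space $H$, with $x$ on its boundary, whose interior misses this set. Thus $g\leq g(x)$ almost everywhere on $H$, and
\[
q_Y(x)\leq\int_Hg\leq\sqrt{g(x)}\int_{\R^n}\sqrt g.
\]
Integrating in $x$ gives the first inequality. The second holds because, for every $y$,
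\[
\int_{\R^n}\sqrt{g(x)g(y)}\,\dd x\leq\int_{\R^n}g\left(\frac{x+y}{2}\right)\dd x=2^n.\qedhere
\]
\end{proof}

The last computation is well known, see e.g.\ \cite[Remark 2.3]{GT}. Floating bodies have been compared with level sets of the density before, in \cite{Fre,GT}.

\subsection{Parallel bodies}

For Theorem \ref{thm:many} we recall Minkowski's theorem on mixed volumes \cite[Section 5.1]{Sch}. If $A,K$ are nonempty compact convex sets in $\R^n$ and $t\geq0$, then
\[
|A+tK|=|A|+\sum_{j=1}^n\binom njV_j(A,K)t^j,
\]
where each $V_j(A,K)$ is nondecreasing in $A$ with respect to inclusion, and $V_j(K,K)=|K|$. Consequently,
\begin{equation}\label{eq:parallel}
|A+tK|\leq|A|+\big((1+t)^n-1\big)|K|\qquad\text{whenever }A\subset K.
\end{equation}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:few}}

By affine invariance, we may take $\mu$ isotropic. Write $L=L_\mu$ and $q=q_{X_1}$. For every integer $k\geq1$, the average $S_k$ has a log-concave density by Pr\'ekopa's theorem, and $\E\|S_k\|^2=n/k$. Lemmas \ref{lm:depth}, \ref{lm:int} and \ref{lm:peak} give
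\begin{equation}\label{eq:moments}
\int_{\R^n}q^k\leq\int_{\R^n}q_{S_k}\leq4^n\left(\frac{2\pi e}{k}\right)^{n/2}=\left(\frac{32\pi e}{k}\right)^{n/2}.
\end{equation}
Since $1=\mu(K)\leq L^n|K|$, Fubini's theorem, Lemma \ref{lm:depth} and H\"older's inequality yield
\[
\frac{\E|K_N|}{|K|}\leq\frac{N}{|K|}\int_Kq\leq N\left(\frac{1}{|K|}\int_Kq^k\right)^{1/k}\leq N\left(\frac{32\pi eL^2}{k}\right)^{n/(2k)}.
\]
Take $k=\lceil32\pi e^2L^2\rceil$, so that the right-hand side is at most $Ne^{-n/(2k)}$. Lemma \ref{lm:peak} applied to $X_1$ shows that $1\leq2\pi eL^2$. Hence $k\leq(32\pi e^2+2\pi e)L^2\leq800L^2$, and the theorem follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:many}}

Put $\varepsilon=1/(12n\omega)$ and fix $x\in K$. As $K=-K$, the set $A=x+\varepsilon K$ is a neighbourhood of a point of the support, so $\mu(A)>0$. Moreover,
\[
(1-\varepsilon)A+\varepsilon K=x-\varepsilon x+(1-\varepsilon)\varepsilon K+\varepsilon K\subset x+3\varepsilon K.
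\]
Therefore \eqref{eq:kappa} gives $\mu(x+3\varepsilon K)\geq\varepsilon^{1/\kappa}$. If one of $X_1,\ldots,X_N$ falls in $x+3\varepsilon K$, then $x\in K_N+3\varepsilon K$. Thus
\[
\p{x\notin K_N+3\varepsilon K}\leq\exp\big(-N\varepsilon^{1/\kappa}\big)\leq\frac{1}{2\omega}.
\]
We integrate over $x\in K$ and apply \eqref{eq:parallel} to $K_N\subset K$:
\[
1-\frac{1}{2\omega}\leq\frac{\E|K_N+3\varepsilon K|}{|K|}\leq\frac{\E|K_N|}{|K|}+(1+3\varepsilon)^n-1.
\]
Since $(1+3\varepsilon)^n-1\leq e^{1/(4\omega)}-1\leq1/(2\omega)$, the first assertion follows. For the second, note that $(\omega/12)^{1/\kappa}\geq\omega/12\geq\log(2\omega)$ when $\omega\geq60$. \hfill$\square$

\section{Final remarks}

\begin{remark}
The proof of Theorem \ref{thm:few} uses the uniform measure on $K$ only through the bound $L^n$ on its density. So if $\mu$ and $\nu$ are both isotropic and log-concave, the same lines give
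\[
\int q\,\dd\nu\leq e^{-n/(1600L_\nu^2)}\qquad\text{and}\qquad\E\nu(K_N)\leq Ne^{-n/(1600L_\nu^2)},
\]
where $q$ and $K_N$ are still generated by $\mu$. This recovers Theorems 1.1, 1.2 and 1.4 of \cite{BGP}.
\end{remark}

\begin{remark}
Inequality \eqref{eq:moments} also contains the estimate for floating bodies which \cite{CTV} derives from Paouris' theorem. Let $\mu$ be isotropic and log-concave and let $0<\alpha\leq n$. Markov's inequality with $k=\lceil n/\alpha\rceil\leq2n/\alpha$ gives
\[
|\{q\geq e^{-\alpha}\}|^{1/n}\leq e^{k\alpha/n}\sqrt{32\pi e/k}\leq e^2\sqrt{32\pi e}\,\sqrt{\alpha/n}.
\]
\end{remark}

\begin{remark}
Small homothets of $K$ are a familiar tool for inscribing random polytopes in convex bodies (see \cite{GM,Nas}). They also allow us to drop the symmetry in Theorem \ref{thm:many}, at the cost of a factor $2^n$ in $N$. By the classical averaging identity $\int_K\mu(2z-K)\,\dd z=2^{-n}|K|$, we can move the origin to a point of $K$ for which $B=K\cap(-K)$ has $\mu(B)\geq2^{-n}$. As $\mu$ has a density, $B$ is a symmetric convex body. For $x\in K$, inequality \eqref{eq:kappa} applied to $x+\varepsilon B$ and $B$ gives $\mu((1-\varepsilon)x+2\varepsilon B)\geq2^{-n}\varepsilon^{1/\kappa}$.

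Let $\varepsilon=1/(12n\omega)$ and $N\geq2^n(12n\omega)^{1/\kappa}\log(2\omega)$. Then each point of $(1-\varepsilon)K$ lies in $K_N+2\varepsilon B\subset K_N+2\varepsilon K$ with probability at least $1-1/(2\omega)$. By \eqref{eq:parallel},
\[
\frac{\E|K_N|}{|K|}\geq(1-\varepsilon)^n\left(1-\frac1{2\omega}\right)-\big((1+2\varepsilon)^n-1\big)\geq1-\frac{1}{2\omega}-5n\varepsilon\geq1-\frac1\omega.
\]
In particular, $N\geq(n\omega^2)^{1/\kappa}$ suffices without symmetry once $\omega\geq144$.
\end{remark}

\end{document}
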